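\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{condition}{Condition}
\newtheorem{example}{Example}
\newcommand{\T}{\mathrm{T}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\G}{\mathbb{G}}
\newcommand{\hE}{\widehat{E}}

\title{\bf Semiparametric Efficient Fusion of Individual Data and Summary Curves}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

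\begin{abstract}
External studies often release a fitted curve or a trained model in place of a short list of estimates. Hu, Wang, Li and Miao (2022) found the efficiency bound for fusing individual data with a summary statistic that has fixed dimension and a well-behaved density, and left the case of curves open. We prove a convolution theorem and a local asymptotic minimax theorem for summaries of finite or infinite dimension, under a condition weaker than theirs. We also construct an estimator that attains the bound when linear functionals of the curve are asymptotically linear. The main difficulty is that a curve can disclose more than the function it estimates. We show that this does not happen, to first order, for a penalized least squares fit with $q=o(m)$ coefficients, where $m$ is the external sample size, provided the errors have a normal component and the design is nondegenerate. The result allows general bases, misspecified working models, and estimators that read the coefficients to infinite precision. The condition $q=o(m)$ is sharp. We obtain the same bound for neural networks drawn from the stationary law of Langevin training, under a rate condition.
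\end{abstract}

\noindent{\it Keywords:} Convolution theorem; Data fusion; Neural network; Semiparametric efficiency bound; Series regression.

\section{Introduction}

An analyst who holds the records of an internal study can often gain precision from an external study whose records are confidential. When the external study publishes a few estimates, they can be incorporated by empirical or constrained likelihood (Qin, 2000; Chatterjee et al., 2016), with allowance for their sampling error (Zhang et al., 2020). Hu et al.\ (2022) determined the best possible precision for a general functional in a semiparametric model. Their convolution theorem concerns a root-$m$ consistent summary of fixed dimension, whose standardized density is assumed to be bounded and equicontinuous. They close by asking how to integrate infinite-dimensional summaries, and name density estimates, regression curves and trained neural networks.

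Two lines of later work approach this question. Dai and Shao (2026) bring external machine learning predictions into a multinomial logistic regression and give conditions for a gain in efficiency. Xu, Shojaie and Witten (2026), extending Li et al.\ (2023), derive the efficiency bound when the studies share a conditional mean or another conditional functional, and the external \emph{individual data} are available. A summary cannot outperform the data behind it, so their bound is also a lower bound for summaries. But bounds for individual data are in general too small when the curve is an inefficient estimator, or when the studies share more than the curve. The latter includes the familiar case of two samples from one population. To our knowledge, the efficiency bound given a released curve has not been obtained in these situations.

The obstacle is the lower bound. In fixed dimension one replaces the law of the summary by a normal law through a local limit theorem, as in Clarke and Ghosh (1995) and Hu et al.\ (2022). A curve has many coefficients and converges slowly, and this approximation is unavailable. Moreover, the obvious extension of the bound can be false. The knots of a smoothing spline disclose the external covariates, and the noise in a large least squares fit discloses the error variance.

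This paper makes three contributions. First, Theorems \ref{thm:conv}--\ref{thm:est} extend the convolution theorem, the bound and the efficient estimator of Hu et al.\ (2022) to infinite dimension. For their class of estimators no density condition is needed. Under a condition weaker than theirs, the bound holds for all regular estimators and, in the local minimax sense, for all estimators. Second, Theorem \ref{thm:ls}, our main technical result, proves that condition for least squares curves with any number $q=o(m)$ of coefficients. Proposition \ref{prop:sharp} shows that the bound can fail as soon as $q/m$ has a positive limit. Third, Theorem \ref{thm:net} proves the condition for trained networks, with no convexity in the weights and no identifiability of the weights. The proofs of Theorems \ref{thm:ls} and \ref{thm:net} never approximate the law of the curve. They measure how that law responds to a single external record.

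Section \ref{sec:finite} recalls the finite-dimensional theory. Section \ref{sec:theory} gives the general theory, and Section \ref{sec:curves} treats least squares curves and networks. Section \ref{sec:disc} discusses limitations. All proofs are in the Supplementary Material.

\medskip\noindent{\bf Notation.} We write $E$ and $E_1$ for expectation under the internal law $P_0$ and the external law $P_1$, and $\hE$ and $\hE_1$ for the two sample means. The space $L_0^2(P)$ consists of the square integrable functions with mean zero, and $\|\cdot\|$ is the $L^2$ norm. The Euclidean or Frobenius norm is $|\cdot|$. For a signed measure $Q$, $\|Q\|_{\TV}=\sup_{|F|\le1}|\int F\,dQ|$. A subscript $[k]$ selects the first $k$ terms of a sequence. The positive constants $c$ and $C$ may change from line to line.

\section{The Theory for Finite-dimensional Summary Statistics}\label{sec:finite}

Let $Z_1,\ldots,Z_n$ and $W_1,\ldots,W_m$ be independent random samples from $P_0$ and $P_1$, with $m/n\to\rho\in(0,\infty)$. The target is $\tau=\tau(P_0)\in\mathbb R^p$. In Hu et al.\ (2022), the external study releases a regular and asymptotically linear (RAL) estimator $\tilde\beta$ of a vector $\beta(P_1)=\beta(P_0)$, with nonsingular asymptotic variance $\Sigma_1$. Let $\phi_\e$ and $\eta_\e$ be the efficient influence functions of $\tau$ and $\beta$ in the internal model. Their Theorems 1 and 2 show that the limit law of a data-fused RAL estimator has a normal convolution factor with variance
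\begin{equation}\label{eq:hu}
E(\phi_\e\phi_\e^\T)-E(\phi_\e\eta_\e^\T)\{\Sigma_1/\rho+E(\eta_\e\eta_\e^\T)\}^{-1}E(\eta_\e\phi_\e^\T).
\end{equation}
Their proof covers all regular estimators. It assumes that, along local alternatives in the model, the densities of $m^{1/2}(\tilde\beta-\beta)$ are pointwise bounded and uniformly equicontinuous, and vanish uniformly at infinity. We call this the \emph{density condition}. It turns the weak convergence of $m^{1/2}(\tilde\beta-\beta)$ into convergence in total variation (Boos, 1985).

Given a curve, one might apply \eqref{eq:hu} to more and more of its linear functionals and pass to the limit. The result need not be a lower bound.

\begin{example}\label{ex:spline}
Both studies sample $(X,Y)$ from one unrestricted law with a joint density, where $X\in[0,1]$, and $\tau=E(X)$. The external study releases a cubic smoothing spline estimate of $\mu(x)=E(Y\mid X=x)$. Smooth functionals of $\mu$ have influence functions of the form $r(X)\{Y-\mu(X)\}$, which are uncorrelated with $X$. Hence \eqref{eq:hu} equals $\var(X)$ for every finite set of them. However, the third derivative of the spline jumps at each external design point by a nonzero multiple of the residual there (Green and Silverman, 1994, Chapter 2). For $m\ge3$ these residuals are almost surely nonzero. The curve therefore discloses all external values of $X$, and the pooled mean is a regular estimator with asymptotic variance $\var(X)/(1+\rho)$.
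\end{example}

Thus the bound depends on how the curve was fitted. Section \ref{sec:theory} isolates the property that is needed, and Section \ref{sec:curves} proves it for particular fitting methods.

\section{Semiparametric Theory for Fusion of Individual Data and Summary Curves}\label{sec:theory}

\subsection{Assumptions and Data-fused Estimators}

The analyst observes $Z_1,\ldots,Z_n$ and a summary $\tilde S$. The summary is a measurable function of the external sample and possibly of an independent random seed, with values in any measurable space. The model is a set of pairs $(P_0,P_1)$. It may require only that the studies share a curve, or it may link them more tightly. We speak of a \emph{common population} when the model requires $P_1$ to be a marginal of $P_0$. A path through $P$ with score $g$ is a family $P_t$ with $\int\{t^{-1}(dP_t^{1/2}-dP^{1/2})-g\,dP^{1/2}/2\}^2\to0$ as $t\downarrow0$.

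\begin{assumption}\label{a:model}
The ratio $m/n$ tends to $\rho\in(0,\infty)$. There is a linear space $\cT$ of pairs $h=(h_0,h_1)$, each of which is the pair of scores of a path $(P_{0,t},P_{1,t})$ in the model. Along this path $\tau(P_{0,t})$ has derivative $E(\phi_\e h_0)$ at zero. The components of $\phi_\e$ lie in the closure $\cT_0$ of $\{h_0:h\in\cT\}$.
\end{assumption}

We describe the shared curve by scalar coordinates $\beta_1,\beta_2,\ldots$, such as its integrals against basis functions. The next assumption is the derivative form of $\beta_l(P_0)=\beta_l(P_1)$.

\begin{assumption}[Transportability]\label{a:trans}
There are $\eta_{\e,l}\in\cT_0$ and $\tilde\eta_l\in L_0^2(P_1)$ such that $E(\eta_{\e,l}h_0)=E_1(\tilde\eta_lh_1)$ for all $l\ge1$ and $h\in\cT$. For a constant $C$ and all $k$,
\[
\Sigma_{\eta\eta,k}:=E(\eta_{\e,[k]}\eta_{\e,[k]}^\T)\le C\,\Sigma_{1,k},\qquad\text{where }\Sigma_{1,k}:=E_1(\tilde\eta_{[k]}\tilde\eta_{[k]}^\T).
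\]
\end{assumption}

The inequality is an overlap condition. It is automatic for finitely many coordinates with nonsingular $\Sigma_1$, a case that we include by padding the sequences with zeros. In a common population, Assumption \ref{a:trans} holds for any $\tilde\eta_l$, with $\eta_{\e,l}$ the projection of $\tilde\eta_l$ onto $\cT_0$ and $C=1$. Let $\cH$ be the closed linear span of the $\tilde\eta_l$, and let $\Pi$ be the orthogonal projection onto $\cH$.

\begin{assumption}\label{a:lin}
For each fixed $l$, a function $\tilde\beta_l$ of $\tilde S$ satisfies $\tilde\beta_l=\beta_l+\hE_1(\tilde\eta_l)+o_P(m^{-1/2})$, where $\beta_l=\beta_l(P_0)=\beta_l(P_1)$.
\end{assumption}

Assumption \ref{a:lin} is used to attain the bound. It concerns one coordinate at a time, so the curve itself may converge more slowly than $m^{-1/2}$. For pairs $a,a'\in L_0^2(P_0)\times L_0^2(P_1)$, put
\[
\langle a,a'\rangle=E(a_0a_0')+\rho E_1(a_1a_1'),\qquad
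\G_n(a)=n^{-1/2}\Big\{\sum_{i=1}^na_0(Z_i)+\sum_{j=1}^ma_1(W_j)\Big\}.
\]
Let $P_{n,h}$ be the law of the data, and $\tau_{n,h}$ the value of the target, at $t=n^{-1/2}$ on the path for $h$.

\begin{definition}
An estimator $T_n=T_n(Z_1,\ldots,Z_n,\tilde S)$ is regular if $n^{1/2}(T_n-\tau_{n,h})$ has a limit law under $P_{n,h}$ that is the same for all $h\in\cT$. It is a data-fused RAL estimator if, in addition, $n^{1/2}(T_n-\tau)=\G_n(a)+o_P(1)$ for a $p$-vector $a$ of pairs in $L_0^2(P_0)\times\cH$.
\end{definition}

The data-fused RAL estimators of Hu et al.\ (2022) are of this form, by the delta method. To handle all other estimators, we need one condition on the summary. For $g\in L_0^2(P_1)$, let $\cL_m(g)$ be the law of $\tilde S$ when the external sample is drawn at $t=m^{-1/2}$ from a path with score $g$. The path need not lie in the model, and its choice affects $\cL_m(g)$ by $o(1)$ in total variation.

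\begin{condition}\label{c:main}
For every $h\in\cT$, $\|\cL_m(h_1)-\cL_m(\Pi h_1)\|_{\TV}\to0$.
\end{condition}

In words, the summary cannot detect a local change of $P_1$ that leaves the estimated curve unchanged to first order.

\begin{proposition}\label{prop:easy}
Condition \ref{c:main} holds in each of the following cases.
\begin{itemize}
\item[(i)] The summary is an asymptotically linear estimator $\tilde\beta$ of fixed dimension, with influence function $\tilde\eta$ and nonsingular $\Sigma_1$, and it satisfies the density condition.
\item[(ii)] The summary depends on the external records only through a variable $X$, and $\cH$ consists of all functions of $X$ in $L_0^2(P_1)$.
\end{itemize}
\end{proposition}

A sample proportion satisfies (ii) and has no density. Condition \ref{c:main} is therefore strictly weaker than the density condition, even in dimension one.

\subsection{The Efficiency Bound}

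Let $\Sigma_{\phi\eta,k}=E(\phi_\e\eta_{\e,[k]}^\T)$ and $M_k=\Sigma_{\phi\eta,k}(\Sigma_{1,k}/\rho+\Sigma_{\eta\eta,k})^+$, where $+$ denotes the Moore--Penrose inverse. Define
\begin{equation}\label{eq:B}
\psi=\lim_{k\to\infty}\big(\phi_\e-M_k\eta_{\e,[k]},\ \rho^{-1}M_k\tilde\eta_{[k]}\big),\qquad
B=E(\phi_\e\phi_\e^\T)-\lim_{k\to\infty}M_k\Sigma_{\phi\eta,k}^\T .
\end{equation}
Both limits exist, the first in mean square; see Lemma \ref{lem:psi}.

\begin{theorem}[Convolution theorem]\label{thm:conv}
Let Assumptions \ref{a:model} and \ref{a:trans} hold. Suppose that either (i) $T_n$ is a data-fused RAL estimator, or (ii) $T_n$ is regular and Condition \ref{c:main} holds. Then
\[
\big(n^{1/2}(T_n-\tau)-\G_n(\psi),\ \G_n(\psi)\big)\to(\Delta_0,S_0)
\]
in distribution, where $\Delta_0$ and $S_0$ are independent and $S_0\sim N(0,B)$.
\end{theorem}

With finitely many coordinates, $B$ is \eqref{eq:hu}. Part (i) then gives Theorem 1 of Hu et al.\ (2022) without the density condition. Part (ii) and Proposition \ref{prop:easy} give its extension to regular estimators. The next result places no restriction on the estimator.

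\begin{theorem}\label{thm:lam}
Let Assumptions \ref{a:model} and \ref{a:trans} and Condition \ref{c:main} hold. Let $\ell:\mathbb R^p\to[0,\infty)$ have closed, convex and symmetric sublevel sets. For every sequence of estimators based on $(Z_1,\ldots,Z_n,\tilde S)$,
\[
\sup_{\mathcal I\subset\cT\ \mathrm{finite}}\ \liminf_{n\to\infty}\ \max_{h\in\mathcal I}\ E_{n,h}\,\ell\{n^{1/2}(T_n-\tau_{n,h})\}\ \ge\ \int\ell\,dN(0,B).
\]
\end{theorem}

In the next two examples the internal model is nonparametric, so $\cT_0=L_0^2(P_0)$.

\begin{example}[Density curves]\label{ex:dens}
The studies share the law of $X\in[0,1]^d$, and the summary is a histogram of $X$ with shrinking dyadic cells. Let the $\beta_l$ be the probabilities of the dyadic cubes. Assumption \ref{a:lin} holds with no remainder for large $m$, and Proposition \ref{prop:easy}(ii) gives Condition \ref{c:main}. We obtain $B=E(\phi_\e\phi_\e^\T)-\rho(1+\rho)^{-1}\var\{E(\phi_\e\mid X)\}$, the usual semi-supervised bound.
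\end{example}

\begin{example}[Regression curves]\label{ex:reg}
The studies share $\mu(x)=E(Y\mid X=x)$. Put $\epsilon=Y-\mu(X)$. Let $f_0,f_1$ be the densities of $X$ with respect to a probability measure $\nu$, and let $\sigma_0^2,\sigma_1^2$ be the conditional variances of $Y$. Suppose all four are bounded above and away from zero. Take $\beta_l=\int a_l\mu\,d\nu$, where the $a_l$ are bounded and have dense span in $L^2(\nu)$. The influence functions are $\eta_{\e,l}=a_l\epsilon/f_0$ and $\tilde\eta_l=a_l\epsilon/f_1$. Then $\cH=\{r(X)\epsilon:r\in L^2(\nu)\}$ and
\begin{equation}\label{eq:reg}
B=E(\phi_\e\phi_\e^\T)-E\left\{\frac{E(\phi_\e\epsilon\mid X)E(\phi_\e\epsilon\mid X)^\T}{\sigma_0^2(X)+\rho^{-1}\sigma_1^2(X)f_0(X)/f_1(X)}\right\}.
\end{equation}
\end{example}

Expression \eqref{eq:reg} is the bound that Xu et al.\ (2026, Theorem 3.1) obtain for individual data when the studies share only $\mu$. Under Condition \ref{c:main}, it remains the bound for the curve when the studies are linked more tightly, although individual data may then do better. For instance, let $\tau=E(Y)$ in a common population. The bound given the curve is $\var\{\mu(X)\}+E(\epsilon^2)/(1+\rho)$, whereas the bound given the records is $\var(Y)/(1+\rho)$.

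\subsection{An Efficient Data-fused Estimator}

We use the ingredients of Hu et al.\ (2022), with a growing number of coordinates and a ridge term. Let $\hat\tau_\e^\I$ and $\hat\beta_{\e,l}^\I$ be asymptotically linear internal estimators of $\tau$ and $\beta_l$, with influence functions $\phi_\e$ and $\eta_{\e,l}$. Put $V_k=\Sigma_{\eta\eta,k}+(n/m)\Sigma_{1,k}$. For each fixed $k$, let $\widehat\Sigma_{\phi\eta,k}$ and the positive semidefinite matrix $\widehat V_k$ be consistent for $\Sigma_{\phi\eta,k}$ and $V_k$. Define
\begin{equation}\label{eq:est}
\hat\tau_\e=\hat\tau_\e^\I-\widehat\Sigma_{\phi\eta,k}(\widehat V_k+k^{-1}I)^{-1}(\hat\beta_{\e,[k]}^\I-\tilde\beta_{[k]}).
\end{equation}
In a common population, $\Sigma_{1,k}$ is a functional of $P_0$. Otherwise an estimate of it must be supplied, as in the finite-dimensional theory. It serves only as a weight and is not counted as part of $\tilde S$. The total error in the ingredients is
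\[
\varepsilon_{n,k}=|R_k|+|\widehat\Sigma_{\phi\eta,k}-\Sigma_{\phi\eta,k}|+\|\widehat V_k-V_k\|_\op,
\]
where $R_k=n^{1/2}\{\hat\beta_{\e,[k]}^\I-\tilde\beta_{[k]}-\hE(\eta_{\e,[k]})+\hE_1(\tilde\eta_{[k]})\}$.

\begin{theorem}\label{thm:est}
Under Assumptions \ref{a:model}--\ref{a:lin}, there are sequences $k=k_n\to\infty$ with $\varepsilon_{n,k}=o_P(k^{-3/2})$. For any such sequence, $n^{1/2}(\hat\tau_\e-\tau)=\G_n(\psi)+o_P(1)$, and $\hat\tau_\e$ is regular with limit law $N(0,B)$.
\end{theorem}

No lower bound on the eigenvalues of $V_k$ is needed. The admissible sequences may depend on the true laws. If $\varepsilon_{n,k}=O_P(k^an^{-b})$ for some unknown $a,b>0$, then $k=\lceil\log n\rceil$ is admissible.

\section{Regression Curves and Trained Networks}\label{sec:curves}

\subsection{Least Squares Curves}

Let $b(X)\in\mathbb R^q$ be a vector of basis functions, such as splines, raw covariates, or the fixed hidden units of a network. The basis is nonrandom, and both $b$ and $q$ may depend on $m$. After a linear change of basis we may assume $E_1(bb^\T)=I$. The summary is the exact coefficient vector
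\[
\tilde S=\tilde\theta\in\arg\min_\theta\Big[\sum_{j=1}^m\{Y_j-b(X_j)^\T\theta\}^2+\theta^\T\Lambda\theta\Big],
\]
or equivalently the curve $\tilde\mu=b^\T\tilde\theta$. Here $\Lambda=\Lambda_m$ is a nonrandom positive semidefinite matrix. Ties are broken by a measurable rule that is symmetric in the records.

Let $\cS$ be a closed linear space of square integrable functions of $X$ that contains all the basis functions. It may be all of $L^2$, or a working model such as the closed span of the additive functions. Assume $E_1(Y^2)<\infty$. Let $\mu$ and $\mu_m=b^\T\theta_m$ be the projections of $Y$ onto $\cS$ and onto the span of $b$, and put $\epsilon=Y-\mu(X)$. We do not assume $E_1(\epsilon\mid X)=0$.

\begin{condition}\label{c:ls}
(i) Each element of $\cS$ is the $L^2(P_1)$ limit of its projections onto the span of $b$, and $\theta_m^\T\Lambda\theta_m=o(m)$.

(ii) For constants $\bar\sigma,\sigma>0$ and $c_0\in(0,1]$, almost surely $E_1(\epsilon^2\mid X)\le\bar\sigma^2$ and the conditional law of $\epsilon$ given $X$ is at least $c_0N(0,\sigma^2)$ as a measure.

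(iii) For a constant $c_1>0$, $\sum_{j\le c_0m/4}b(X_j)b(X_j)^\T\ge c_1mI$ with $P_1$-probability $1-o(m^{-1})$.
\end{condition}

Part (ii) allows skewed, heteroscedastic and heavy-tailed errors. Part (iii) holds if $\sup_x|b(x)|^2\log m=o(m)$, by the matrix Chernoff bound (Tropp, 2012). It also holds for every $q=o(m)$ if $E_1(\alpha^\T b)^4\le C|\alpha|^4$ for all $\alpha$ (Oliveira, 2016).

\begin{theorem}\label{thm:ls}
Let Condition \ref{c:ls} hold and $q=o(m)$. Let $\cH$ be the closure of $\{r(X)\epsilon:r\in\cS\}$. Then
\[
\|\cL_m(g)-\cL_m(\Pi g)\|_{\TV}\to0\qquad\text{for every }g\in L_0^2(P_1).
\]
Hence Theorems \ref{thm:conv}(ii) and \ref{thm:lam} apply in every model that satisfies Assumptions \ref{a:model} and \ref{a:trans} with this $\cH$.
\end{theorem}

The theorem requires no smoothness of $\mu$, no approximation rate, and no linear expansion of $\tilde\theta$. Its restriction on $q$ cannot be relaxed.

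\begin{proposition}\label{prop:sharp}
In both studies, let $X$ be an infinite sequence of independent $N(0,1)$ variables, and let $Y\sim N(0,\tau)$ be independent of $X$, with $\tau>0$ unknown. Let $b(X)=X_{[q]}$, $\Lambda=0$ and $q/m\to\kappa\in(0,1)$. Then $B=2\tau^2$, but a regular estimator based on the internal data and $\tilde\theta$ has asymptotic variance
\[
\frac{2\tau^2}{1+\rho\kappa(1-\kappa)}<B .
\]
For $\kappa<1/4$, all of Condition \ref{c:ls} holds.
\end{proposition}

\subsection{Trained Networks}

Let $G_\theta(x)$ be the output of a network with weights $\theta$, or any jointly measurable family of functions. It is trained with the loss $\Psi(z)-yz$, where $\Psi''$ is positive and continuous. This covers the squared error and logistic losses. The external study releases all the weights $\tilde S=\tilde\theta$, drawn from the law proportional to
\begin{equation}\label{eq:gibbs}
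\exp\Big(-\gamma_m\sum_{j=1}^m\big[\Psi\{G_\theta(X_j)\}-Y_jG_\theta(X_j)\big]\Big)\,\pi_m(d\theta).
\end{equation}
The probability measure $\pi_m$ encodes the penalty, and a normal $\pi_m$ corresponds to weight decay. For smooth networks, \eqref{eq:gibbs} is the stationary law of Langevin training (Raginsky et al., 2017), and large $\gamma_m$ means little injected noise. The fitted curve is $\tilde\mu=\Psi'(G_{\tilde\theta})$. In this subsection $\mu=E_1(Y\mid X)$ and $\epsilon=Y-\mu(X)$.

\begin{condition}\label{c:net}
The outcome is bounded, $E_1(\epsilon^2\mid X)\ge c$, and $\mu=\Psi'(G_*)$. The functions $G_*$ and $G_\theta$ are bounded by a constant. For some $\delta_m\ge m^{-1/2}$:

(i) after a set of $\pi_m$-measure at most $\exp(-m^2)$ is removed, the family $\{G_\theta\}$ is covered by at most $\exp(m\delta_m^2)$ supremum-norm balls of radius $\delta_m^2$;

(ii) $\pi_m(\|G_\theta-G_*\|\le\delta_m)\ge\exp(-m\delta_m^2)$;

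(iii) $\gamma_m\ge1$ and $\gamma_m\delta_m=o(m^{-1/4})$.
\end{condition}

Parts (i) and (ii) are the usual entropy and prior mass conditions for the rate $\delta_m$. Consider a network of depth $L$ with $q\le m$ weights, bounded inputs, Lipschitz activations and clipped output, and let $\pi_m$ be standard normal. On $[-2m,2m]^q$ the output is Lipschitz in $\theta$ with constant $m^{O(L)}$. Hence (i) and (ii) hold with $\delta_m^2$ a multiple of $qL\log(m)/m+\inf_{\theta\in[-1,1]^q}\|G_\theta-G_*\|^2$.

\begin{theorem}\label{thm:net}
Under Condition \ref{c:net}, the conclusion of Theorem \ref{thm:ls} holds for the summary \eqref{eq:gibbs}, with $\cH=\{r(X)\epsilon:E_1(r^2)<\infty\}$.
\end{theorem}

The outcome and the covariates may be discrete here. To show that the bound is attained, it remains to check Assumption \ref{a:lin} for the two kinds of curves. Expansions of the following type are familiar (Newey, 1997; Chen and White, 1999; Belloni et al., 2015).

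\begin{proposition}\label{prop:lin}
For a function $r$ of $X$, the expansion $\int r(\tilde\mu-\mu)\,dP_1=\hE_1(r\epsilon)+o_P(m^{-1/2})$ holds in each of the following cases.
\begin{itemize}
\item[(i)] In Theorem \ref{thm:ls}, $r\in\cS$, $\Lambda=0$, $E_1(\epsilon\mid X)=0$ and $\|\hE_1(bb^\T)-I\|_\op=o_P(1)$. Moreover, $E_1\{|b|^2(\mu-\mu_m)^2\}\to0$ and $\|r-r_m\|\,\|\mu-\mu_m\|=o(m^{-1/2})$, where $r_m$ is the projection of $r$ onto the span of $b$.
\item[(ii)] In Theorem \ref{thm:net}, $\gamma_m\to\infty$ and the network has a linear skip connection: $G_\theta=T(G^\circ_{\theta'}+t^\T b)$, where $\theta=(\theta',t)$ and $t\sim N(0,I)$ is independent of $\theta'$ under $\pi_m$. The clipping map $T$ is fixed, bounded and nondecreasing, has two bounded continuous derivatives, and satisfies $T(z)=z$ for $|z|\le\|G_*\|_\infty+1$. Some $r_m=\alpha_m^\T b$ satisfies $|\alpha_m|+\|r_m\|_\infty=O(1)$ and $\|r-r_m\|=O(m^{-1/4})$.
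\end{itemize}
\end{proposition}

In Example \ref{ex:reg}, take $\tilde\beta_l=\int a_l\tilde\mu\,d\nu$ and let $\cS$ be all of $L^2$. If Proposition \ref{prop:lin} applies to each $r=a_l/f_1$, then \eqref{eq:reg} is a lower bound by Theorem \ref{thm:ls} or \ref{thm:net}, and the estimator \eqref{eq:est} attains it. For example, let $\nu$ be uniform on $[0,1]^d$, and let $\mu$ and the $a_l/f_1$ have H\"older smoothness $s>d/2$. For tensor splines of sufficient order with equally spaced knots, the conditions on the basis hold whenever $m^{d/(4s)}\ll q\ll m/\log m$. This range includes the choice $q\asymp m^{d/(2s+d)}$ that is optimal for estimating $\mu$, so the external study need not undersmooth.

\section{Discussion}\label{sec:disc}

The bound of Hu et al.\ (2022) extends to the three kinds of summary named in their question, for the fitting methods studied here. Example \ref{ex:spline} shows that some restriction on the method is unavoidable. For least squares, the dividing line is $q=o(m)$.

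Several questions remain. Theorem \ref{thm:ls} uses a normal component in the errors, so it excludes discrete outcomes. It allows arbitrary misspecification, whereas Proposition \ref{prop:lin} needs the bias to be small. Theorem \ref{thm:net} concerns the stationary law of training. It does not cover deterministic gradient descent, and we do not claim that its rate condition is sharp. We have not determined the general bound for $q$ proportional to $m$, treated untransportable curves, or studied finite-sample performance.

\clearpage
\begin{center}\Large\bf Supplementary Material\end{center}
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\section{Proofs of Theorems}

Every $g\in L_0^2(P)$ is the score of some path. For bounded $g$ we use $(1+tg)P$. The total variation distance between $m$-fold products is at most $2m^{1/2}$ times the $L^2$ distance between the root densities. Hence, for any two paths with scores $g$ and $g'$,
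\begin{equation}\label{eq:cont}
\limsup_m\big\|(P_{m^{-1/2}})^m-(P'_{m^{-1/2}})^m\big\|_{\TV}\le\|g-g'\|.
\end{equation}
The same bound holds for $\cL_m(g)-\cL_m(g')$. By the same argument, the law of $\tilde S$ under $P_{n,h}$ is within $o(1)$ of $\cL_m(\rho^{1/2}h_1)$. Write $Ah=(h_0,\Pi h_1)$.

\begin{lemma}\label{lem:psi}
Under Assumptions \ref{a:model} and \ref{a:trans}, the limits \eqref{eq:B} exist and $B=\langle\psi,\psi^\T\rangle$. The components of $\psi$ lie in the closure of $A\cT$, and $\langle\psi,Ah\rangle=\langle\psi,h\rangle=E(\phi_\e h_0)$ for $h\in\cT$.
\end{lemma}

\begin{proof}
Put $\zeta_l=(\eta_{\e,l},-\tilde\eta_l/\rho)$. The Gram matrix of $\zeta_{[k]}$ is $\Sigma_{\eta\eta,k}+\Sigma_{1,k}/\rho$. So the $k$th pair in \eqref{eq:B} is the residual of $(\phi_\e,0)$ after projection onto the span of $\zeta_{[k]}$. Its Gram matrix is $E(\phi_\e\phi_\e^\T)-M_k\Sigma_{\phi\eta,k}^\T$. These residuals converge to the residual $\psi$ after projection onto the closed span of all the $\zeta_l$. The components of $\psi$ lie in $\cT_0\times\cH$. Assumption \ref{a:trans} gives $\langle\zeta_l,Ah\rangle=\langle\zeta_l,h\rangle=0$, which proves the last assertion.

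Let $(u_0,u_1)$ be a component of $\psi$. Then $E(\eta_{\e,l}u_0)=E_1(\tilde\eta_lu_1)$ for all $l$. For $h\in\cT$ and $\alpha\in\mathbb R^k$,
\[
|E_1\{(\Pi h_1-u_1)\alpha^\T\tilde\eta_{[k]}\}|=|E\{(h_0-u_0)\alpha^\T\eta_{\e,[k]}\}|\le C^{1/2}\|h_0-u_0\|\,\|\alpha^\T\tilde\eta_{[k]}\|.
\]
Thus $\|\Pi h_1-u_1\|\le C^{1/2}\|h_0-u_0\|$. Since $u_0\in\cT_0$, we can make $Ah$ arbitrarily close to $(u_0,u_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:conv}]
For paths with scores $a=(a_0,a_1)$, the log likelihood ratio of the two full samples at $t=n^{-1/2}$ is
\begin{equation}\label{eq:lan}
\G_n(a)-\langle a,a\rangle/2+o_P(1).
\end{equation}

(i) Let $n^{1/2}(T_n-\tau)=\G_n(a)+o_P(1)$. Regularity and Le Cam's third lemma give $\langle a,h\rangle=E(\phi_\e h_0)$ for $h\in\cT$. Since the components of $a_1$ lie in $\cH$, we have $\langle a,h\rangle=\langle a,Ah\rangle$. By Lemma \ref{lem:psi}, $a-\psi$ is orthogonal to $A\cT$ and hence to $\psi$. The central limit theorem completes the proof.

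(ii) For each $a\in A\cT$ choose $h$ with $Ah=a$. Let $\bar P_{n,a}$ use the internal path of $h$ and an external path with score $\Pi h_1$. By Condition \ref{c:main}, applied to $\rho^{1/2}h$, the laws of $(Z_1,\ldots,Z_n,\tilde S)$ under $\bar P_{n,a}$ and $P_{n,h}$ differ by $o(1)$ in total variation. The rest is the classical argument (Bickel et al., 1993), applied to $\bar P_{n,a}$.

Let $U_n=n^{1/2}(T_n-\tau)$ have limit $U$ under the true law. By regularity, $U_n\to U+\langle\psi,a\rangle$ under $\bar P_{n,a}$. By Lemma \ref{lem:psi} and \eqref{eq:cont}, this extends to paths with scores $a=t^\T\psi$, $t\in\mathbb R^p$, for which the shift is $Bt$. Take a subsequence along which $(U_n,\G_n(\psi))\to(U,S_0)$. By \eqref{eq:lan} and Le Cam's third lemma,
\[
E\exp(iu^\T U+t^\T S_0-t^\T Bt/2)=\exp(iu^\T Bt)\,E\exp(iu^\T U).
\]
Both sides are entire in $t$. Setting $t=i(v-u)$ gives
\[
E\exp\{iu^\T(U-S_0)+iv^\T S_0\}=\big\{e^{u^\T Bu/2}E\exp(iu^\T U)\big\}\,e^{-v^\T Bv/2}.
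\]
This factorizes, and it does not depend on the subsequence.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lam}]
We use Theorem 3.11.5 of van der Vaart and Wellner (1996). It states that the asserted minimax inequality holds for any experiments that are indexed by a linear space and satisfy \eqref{eq:lan}, if the local parameter has a continuous linear derivative. The matrix $B$ is then the Gram matrix of the representers of this derivative in the closure of the space. By Lemma \ref{lem:psi}, the result applies to $\{\bar P_{n,a}:a\in A\cT\}$ with representer $\psi$. For the loss $\min(\ell,K)$, the risks under $\bar P_{n,Ah}$ and $P_{n,h}$ differ by $o(1)$. Letting $K\to\infty$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:est}]
For fixed $k$ we have $\varepsilon_{n,k}=o_P(1)$, so a diagonal argument gives an admissible $k_n$. It suffices to treat $p=1$. Put $H=V_k+k^{-1}I$ and $\alpha=H^{-1}\Sigma_{\phi\eta,k}^\T$. Then $\alpha$ minimizes
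\[
\|\phi_\e-\alpha^\T\eta_{\e,[k]}\|^2+(n/m)\|\alpha^\T\tilde\eta_{[k]}\|^2+|\alpha|^2/k .
\]
Comparison with zero gives $|\alpha|\le Ck^{1/2}$. Comparison with fixed, finitely supported vectors shows that the squared norm of $(\phi_\e,0)-\alpha^\T\zeta_{[k]}$ tends to its infimum $B$. By Pythagoras' theorem this pair converges to $\psi$. With $D=n^{1/2}\{\hE(\eta_{\e,[k]})-\hE_1(\tilde\eta_{[k]})\}$, it follows that
\[
n^{1/2}\hE(\phi_\e)-\alpha^\T D=\G_n(\psi)+o_P(1).
\]
Let $\hat\alpha=(\widehat V_k+k^{-1}I)^{-1}\widehat\Sigma_{\phi\eta,k}^\T$. The left side differs from $n^{1/2}(\hat\tau_\e-\tau)$ by $\alpha^\T R_k+(\hat\alpha-\alpha)^\T(D+R_k)+o_P(1)$. The first term is at most $Ck^{1/2}\varepsilon_{n,k}$ in absolute value. With probability tending to one, $\widehat V_k+k^{-1}I\ge H/2$, and then
\[
|H^{1/2}(\hat\alpha-\alpha)|\le2\big|H^{-1/2}\{(\widehat\Sigma_{\phi\eta,k}-\Sigma_{\phi\eta,k})^\T-(\widehat V_k-V_k)\alpha\}\big|\le Ck\varepsilon_{n,k}.
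\]
Since $D$ has mean zero and variance $V_k$, $|H^{-1/2}(D+R_k)|=O_P(k^{1/2})$. Both error terms are therefore $o_P(1)$. Regularity follows from Le Cam's third lemma and $\langle\psi,h\rangle=E(\phi_\e h_0)$.
\end{proof}

The next lemma is the starting point for Theorems \ref{thm:ls} and \ref{thm:net}. From here to the end of this section, $h$ and $g$ denote bounded elements of $L_0^2(P_1)$. Put $p_s=1+m^{-1/2}(h+sg)$ for $s\in[0,1]$, and take $m$ so large that $1/2\le p_s\le2$. Let $E^s$ denote expectation when the external records are drawn from $p_sP_1$.

\begin{lemma}\label{lem:one}
If the conditional law of $\tilde S$ is symmetric in the records, then
\[
\|\cL_m(h+g)-\cL_m(h)\|_{\TV}\le\sup_{s\in[0,1]}\ \sup_{|F|\le1}\ m^{1/2}\big|E^s\{F(\tilde S)g(W_1)/p_s(W_1)\}\big|.
\]
\end{lemma}

\begin{proof}
Differentiate $\prod_jp_s(W_j)$ in $s$. The $m$ resulting terms contribute equally to the derivative of $E^sF(\tilde S)$. Now integrate over $s$.
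\end{proof}

\begin{lemma}\label{lem:gauss}
Let $Q,Q'$ be symmetric matrices with operator norm less than one. Let $L,L'$ be the densities of $N(a,I+Q)$ and $N(a',I+Q')$ with respect to $N(0,I)$. With $z=a'+Q'a$,
\[
\int LL'\,dN(0,I)=\det(I-QQ')^{-1/2}\exp\big\{a^\T a'+a^\T Q'a/2+z^\T(I-QQ')^{-1}Qz/2\big\}.
\]
\end{lemma}

\begin{proof}
If $Q$ and $Q'$ are positive definite, the two laws are location mixtures of $N(0,I)$. The integral is then $E\exp(V^\T V')$ for independent $V\sim N(a,Q)$ and $V'\sim N(a',Q')$. Integrating first over $V'$ and then over $V$ gives the formula. On the convex set of matrices in the statement, $(I+Q)^{-1}+(I+Q')^{-1}-I$ is positive definite. Both sides are therefore real analytic on that set, and the identity extends to it.
\end{proof}

The proof of Theorem \ref{thm:ls} combines three known devices. We split a smooth component off the error law (see Bally and Caramellino, 2016). We use leave-one-out identities, as in El Karoui et al.\ (2013). We bound a mixture of likelihood ratios through its second moment (see Ingster and Suslina, 2003).

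\begin{proof}[Proof of Theorem \ref{thm:ls}]
We shall prove that, for all bounded $h,g\in L_0^2(P_1)$,
\begin{equation}\label{eq:goal}
\limsup_m\|\cL_m(h+g)-\cL_m(h)\|_{\TV}\le C_0\|\Pi g\|,\qquad C_0=\bar\sigma/(\sigma c_1^{1/2}).
\end{equation}
This suffices. Given $g^*\in L_0^2(P_1)$ and $\varepsilon>0$, choose bounded $h,g$ with $\|h+g-g^*\|\le\varepsilon$ and $\|h-\Pi g^*\|\le\varepsilon$. Then $\|\Pi g\|\le2\varepsilon$. By \eqref{eq:cont} and \eqref{eq:goal}, $\limsup_m\|\cL_m(g^*)-\cL_m(\Pi g^*)\|_{\TV}\le2(1+C_0)\varepsilon$.

Replacing $h$ and $g$ by their conditional means given $(X,Y)$ changes neither side of \eqref{eq:goal}, so we may take $W=(X,Y)$. Below, the constants $C$ may depend on $h$ and $g$. All bounds are uniform in $s\in[0,1]$ and $|F|\le1$. We often use Bessel's inequality, $|E_1(bf)|\le\|f\|$.

\medskip\noindent\emph{Step 1: removing the normal noise.}
Since $p_s\ge1/2$, Condition \ref{c:ls}(ii) lets us generate independent labelled records $(W_j,\xi_j)$ with $W_j\sim p_sP_1$ as follows. The label $\xi_j$ is Bernoulli with mean $c_0/2$. If $\xi_j=1$, then $X_j$ has its law under $P_1$, and $\epsilon_j\sim N(0,\sigma^2)$ independently of $X_j$. If $\xi_j=0$, then $W_j$ is drawn from the remaining mixture component. Put $\epsilon_j^0=(1-\xi_j)\epsilon_j$ and $b_j=b(X_j)$. For a set $\mathcal J$ of one or two indices, define
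\[
\Gamma_{\mathcal J}=\Lambda+\sum_{j\notin\mathcal J}b_jb_j^\T,\qquad
\Omega_{\mathcal J}=\sigma^2\sum_{j\notin\mathcal J}\xi_jb_jb_j^\T,\qquad
\cE_{\mathcal J}=\{\Omega_{\mathcal J}\ge\sigma^2c_1mI\}.
\]
Except with exponentially small probability, at least $c_0m/4$ of the labels outside $\mathcal J$ equal one. By Condition \ref{c:ls}(iii), $\cE_{\mathcal J}$ has probability $1-o(m^{-1})$. On $\cE_{\mathcal J}$ we have $\Gamma_{\mathcal J}\ge c_1mI$, and we put
\[
\theta^0_{\mathcal J}=\Gamma_{\mathcal J}^{-1}\sum_{j\notin\mathcal J}b_j\{\mu(X_j)+\epsilon_j^0\},\qquad d_{\mathcal J}=b^\T\theta_{\mathcal J}^0-\mu .
\]
Off $\cE_{\mathcal J}$, put $d_{\mathcal J}=0$. We claim that
\begin{equation}\label{eq:d}
E^s\|d_{\mathcal J}\|^2\to0,\qquad E^s\big(\|d_1-d_{12}\|^2\,1_{\cE_{12}}\big)=o(m^{-1}).
\end{equation}

Write $\varrho=\mu-\mu_m$, so that $\|\varrho\|\to0$. On $\cE_{\mathcal J}$, $\|d_{\mathcal J}\|\le\|\varrho\|+|\theta^0_{\mathcal J}-\theta_m|$ and
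\[
\theta^0_{\mathcal J}-\theta_m=\Gamma_{\mathcal J}^{-1}\sum_{j\notin\mathcal J}b_j\epsilon_j^0+\Gamma_{\mathcal J}^{-1}\Big\{\sum_{j\notin\mathcal J}b_j\varrho(X_j)-\Lambda\theta_m\Big\}.
\]
Since $E_1(b\epsilon)=0$, the vector $E^s(b\epsilon^0)=E^s(b\epsilon)=m^{-1/2}E_1\{b\epsilon(h+sg)\}$ has norm at most $Cm^{-1/2}$. Also $E^s|b\epsilon^0|^2\le Cq$. The first term thus has second moment at most $Cq/m$ on $\cE_{\mathcal J}$. By the Cauchy--Schwarz inequality, the vector $z$ in braces satisfies
\[
z^\T\Gamma_{\mathcal J}^{-1}z\le\sum_{j\notin\mathcal J}\varrho(X_j)^2+\theta_m^\T\Lambda\theta_m .
\]
The second term thus has second moment at most $C\|\varrho\|^2+o(1)$ on $\cE_{\mathcal J}$. This proves the first part of \eqref{eq:d}.

On $\cE_{12}\subset\cE_1$ we have $\theta_1^0-\theta_{12}^0=\Gamma_1^{-1}b_2\{\epsilon_2^0-d_{12}(X_2)\}$. Because $b_2^\T\Gamma_1^{-1}b_2\le1$, we also have $|\Gamma_1^{-1}b_2|^2\le C\min(|b_2|^2/m^2,1/m)$. Record 2 is independent of $d_{12}$. Hence the second expectation in \eqref{eq:d} is at most $Cq/m^2+Cm^{-1}E^s\|d_{12}\|^2=o(m^{-1})$.

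\medskip\noindent\emph{Step 2: truncating the score.}
Put $K=(m/q)^{1/5}\to\infty$ and $\mathcal A=\{|\epsilon|\le K,\ |b|^2\le Kq\}$. Markov's inequality gives $P_1(\mathcal A)\to1$. For a square integrable function $d$ of $X$, define
\[
\chi_d=1_{\mathcal A}\max(1-|d|,0),\qquad g_d=\chi_d\{gE_1(\chi_d)-E_1(g\chi_d)\}.
\]
Then $E_1(g_d)=0$, $|g_d|\le C$, $\|g_d-g_{d'}\|\le C\|d-d'\|$ and $\|g_0-g\|\to0$. By \eqref{eq:d},
\begin{equation}\label{eq:gd}
E^s\|g_{d_1}-g\|^2\to0 .
\end{equation}

Let $D_j=(g-g_{d_j})(W_j)/p_s(W_j)$. It has mean zero given all the other labelled records, and $E^sD_1^2\to0$ by \eqref{eq:gd}. Define $D_1'$ and $D_2'$ in the same way, with $d_{12}$ in place of $d_1$ and $d_2$. The variable $D_1'$ does not involve record 2, and $D_2'$ does not involve record 1. So $E^s(D_1'D_2)=E^s(D_1D_2')=E^s(D_1'D_2')=0$. It follows that
\[
|E^s(D_1D_2)|=|E^s\{(D_1-D_1')(D_2-D_2')\}|\le E^s(D_1-D_1')^2=o(m^{-1}).
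\]
The last step uses \eqref{eq:d} on $\cE_{12}$ and boundedness off $\cE_{12}$. Thus $E^s(\sum_jD_j)^2=o(m)$. By exchangeability,
\[
m^{1/2}|E^s\{F(\tilde S)D_1\}|=m^{-1/2}\Big|E^s\Big\{F(\tilde S)\sum_jD_j\Big\}\Big|\to0 .
\]
In Lemma \ref{lem:one} we may therefore replace $g(W_1)$ by $g_{d_1}(W_1)$. We may also restrict the expectation to $\cE_1$.

\medskip\noindent\emph{Step 3: the effect of one record.}
Let $\omega$ consist of $(\xi_j,X_j,\epsilon_j^0)$ for $j\ge2$. Condition on $\omega\in\cE_1$, and drop the subscript 1 from $\Gamma,\Omega,\theta^0$ and $d$, all of which are now fixed. We have $\sum_{j\ge2}\xi_jb_j\epsilon_j=\Omega^{1/2}N$ with $N\sim N(0,I)$. The fit without record 1 is $\theta^0+\Gamma^{-1}\Omega^{1/2}N$. Given also $W_1=w=(x,y)$, the rank-one updating formula gives
\[
\Omega^{-1/2}\Gamma(\tilde\theta-\theta^0)=N+u(e-v^\T N),
\]
where, with $b=b(x)$,
\[
\lambda=b^\T\Gamma^{-1}b,\qquad u=\frac{\Omega^{-1/2}b}{1+\lambda},\qquad v=\Omega^{1/2}\Gamma^{-1}b,\qquad e=y-\mu(x)-d(x).
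\]
The left side is an invertible transformation of $\tilde\theta$ that does not depend on $w$. Its law is $N(a,I+Q)$, where
\[
a=eu,\qquad Q=URU^\T,\qquad U=(u,v),\qquad R=\begin{pmatrix}|v|^2&-1\\-1&0\end{pmatrix}.
\]
Since $\sigma^2c_1mI\le\Omega\le\sigma^2\Gamma$, both $\Omega^{-1/2}$ and $\Omega^{1/2}\Gamma^{-1}$ have operator norm at most $Cm^{-1/2}$. Wherever $g_d(w)\ne0$, we therefore have $|e|\le K+1$ and $\lambda+|U|^2\le CKq/m\to0$.

Let $L_w$ be the density of $N(a,I+Q)$ with respect to $N(0,I)$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:second}
\big|E^s\{F(\tilde S)g_d(W_1)/p_s(W_1)\mid\omega\}\big|^2\le\iint g_d(w)g_d(w')\,\mathcal K(w,w')\,dP_1(w)\,dP_1(w'),
\end{equation}
where $\mathcal K(w,w')=\int L_wL_{w'}\,dN(0,I)$.

Use primes for quantities evaluated at $w'$, and let $J=U^\T U'$, a $2\times2$ matrix. Where $g_d(w)g_d(w')\ne0$, we have $K^2|J|\le CK^3q/m\to0$. Consider the terms in Lemma \ref{lem:gauss}. We have $a^\T a'=O(K^2|J|)$ and $a^\T Q'a=O(K^2|J|^2)$. Moreover,
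\[
\det(I-QQ')=\det(I_2-RJR'J^\T),\qquad(I-QQ')^{-1}Q=U(I_2-RJR'J^\T)^{-1}RU^\T .
\]
The determinant is $1+O(|J|^2)$. The vector $z=a'+Q'a$ equals $U'z_0$ with $|z_0|\le CK$, so the last term in the exponent is $O(K^2|J|^2)$. Hence
\[
\mathcal K(w,w')=1+a^\T a'+O(K^4|J|^2).
\]
Each entry of $J$ is bounded in absolute value by $|b(x)^\T Hb(x')|$, for a matrix $H$ that depends only on $\omega$ and has $\|H\|_\op\le C/m$. Since $E_1(bb^\T)=I$, we obtain $\iint|J|^2\,dP_1\,dP_1\le Cq/m^2$. The constant term of $\mathcal K$ contributes nothing, because $E_1(g_d)=0$. Thus $m$ times the right side of \eqref{eq:second} is at most
\begin{equation}\label{eq:last}
m\Big|\int g_d\,a\,dP_1\Big|^2+CK^4q/m\ \le\ \frac1{\sigma^2c_1}\Big|E_1\Big(\frac{g_d\,e\,b}{1+\lambda}\Big)\Big|^2+o(1).
\end{equation}

\medskip\noindent\emph{Step 4: the linear term.}
By Bessel's inequality, for any $t>0$,
\[
\Big|E_1\Big(\frac{g_d\,e\,b}{1+\lambda}\Big)-E_1(g\epsilon b)\Big|\le C\|d\|+CKq/m+t\|g_d-g\|+C\|\epsilon1_{\{|\epsilon|>t\}}\|.
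\]
Take expectations over $\omega$, let $m\to\infty$, and then let $t\to\infty$. By \eqref{eq:d} and \eqref{eq:gd}, the bound tends to zero. For a unit vector $\alpha$, the function $\epsilon\,\alpha^\T b$ lies in $\cH$ and has norm at most $\bar\sigma$. So $|E_1(g\epsilon b)|\le\bar\sigma\|\Pi g\|$. Taking square roots in \eqref{eq:second} and \eqref{eq:last}, and averaging over $\omega$, proves \eqref{eq:goal}.
\end{proof}

For Theorem \ref{thm:net}, write $\gamma=\gamma_m$, $\delta=\delta_m$ and $d_\theta=G_\theta-G_*$. The excess loss of one record is
\begin{equation}\label{eq:loss}
\ell_\theta(w)=\Psi(G_\theta)-\Psi(G_*)-y\,d_\theta=-\epsilon d_\theta+z_\theta,\qquad c\,d_\theta^2\le z_\theta\le Cd_\theta^2 .
\end{equation}
For $N\in\{m-1,m\}$, let $\pi^N$ be the law \eqref{eq:gibbs} based on $N$ of the records, and let $\hE_1$ average over those records. The next lemma is a risk bound of a standard kind (Zhang, 2006).

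\begin{lemma}\label{lem:risk}
Under Condition \ref{c:net}, the following hold uniformly in $s$.

(i) Suppose the functions $U_\theta(w)$ satisfy $|U_\theta|\le C$, $\|U_\theta-U_{\theta'}\|_\infty\le C\|G_\theta-G_{\theta'}\|_\infty$ and $E^sU_\theta\le C/m-cE^sU_\theta^2$. Then $E^s\int(\hE_1U_\theta)_+\,d\pi^N\le C\delta^2$.

(ii) $E^s\int(\|d_\theta\|^2+\hE_1d_\theta^2)\,d\pi^N\le C\delta^2$.
\end{lemma}

\begin{proof}
(i) We have $d\pi^N/d\pi_m\le\exp(C\gamma m)$ and $\gamma=o(m^{1/4})$. So the set removed in Condition \ref{c:net}(i) contributes $o(m^{-1})$. For a small constant $t>0$,
\[
E^s\exp(tU_\theta)\le1+tE^sU_\theta+t^2E^sU_\theta^2\le1+C/m ,
\]
and hence $E^s\exp(tN\hE_1U_\theta)\le C$. Choose one $G_\theta$ in each covering ball that meets the family. By Jensen's inequality, the expected maximum of $(\hE_1U_\theta)_+$ over these points is at most $\log(1+Ce^{m\delta^2})/(tN)\le C\delta^2$. Passing to the other points of the balls adds at most $C\delta^2$.

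(ii) Since $|E^s(\epsilon d_\theta)|\le Cm^{-1/2}\|d_\theta\|$, \eqref{eq:loss} gives
\[
c\|d_\theta\|^2-C/m\le E^s\ell_\theta\le C\|d_\theta\|^2+C/m .
\]
So (i) applies to $U_\theta=c'(\|d_\theta\|^2+d_\theta^2)-\ell_\theta$ for a small constant $c'>0$. It remains to show that $E^s\int\hE_1\ell_\theta\,d\pi^N\le C\delta^2$. The law $\pi^N$ minimizes $\gamma N\int\hE_1\ell_\theta\,d\pi+\mathrm{KL}(\pi\mid\pi_m)$ over probability measures $\pi$. Comparing it with $\pi_m$ conditioned on $\{\|d_\theta\|\le\delta\}$, and using Condition \ref{c:net}(ii), gives the bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:net}]
We have $\Pi g^*=\epsilon E_1(g^*\epsilon\mid X)/E_1(\epsilon^2\mid X)$, which is bounded when $g^*$ is. By \eqref{eq:cont}, it suffices to treat bounded $g^*$. We apply Lemma \ref{lem:one} with $h=\Pi g^*$ and $g=g^*-\Pi g^*$. Then $E_1(g)=0$ and $E_1(g\epsilon\mid X)=0$.

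Fix $W_2,\ldots,W_m$, and let $\pi^-$ be the law \eqref{eq:gibbs} based on them. Given $W_1=w$, the law of the summary is $\pi^w=e^V\pi^-/\mathcal Z$, where $V(\theta)=-\gamma\ell_\theta(w)$ and $\mathcal Z=\int e^Vd\pi^-$. Let a bar denote the mean under $\pi^-$. We claim that
\begin{equation}\label{eq:tilt}
\|\pi^w-(1+V-\bar V)\pi^-\|_{\TV}\le C\upsilon,\qquad\upsilon=\int V^2\,d(\pi^-+\pi^w).
\end{equation}
If $\upsilon>1$, the left side is at most $2+2\upsilon^{1/2}\le4\upsilon$. Suppose $\upsilon\le1$. Jensen's inequality, applied to $\mathcal Z$ and to $1/\mathcal Z=\int e^{-V}d\pi^w$, gives $|\log\mathcal Z|\le\upsilon^{1/2}$. The function $R=e^V-1-V$ satisfies $0\le R\le V^2(1+e^V)/2$, so $\bar R\le C\upsilon$. Now \eqref{eq:tilt} follows from the identity
\[
e^V/\mathcal Z-1-(V-\bar V)=(V-\bar V)(1/\mathcal Z-1)+(R-\bar R)/\mathcal Z .
\]

By \eqref{eq:loss}, \eqref{eq:tilt} and $\gamma\ge1$,
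\[
\big\|\pi^w-\big[1+\gamma\epsilon\{d_\theta(x)-\bar d(x)\}\big]\pi^-\big\|_{\TV}\le C\gamma^2\int d_\theta(x)^2\,d(\pi^-+\pi^w).
\]
For every $\theta$, the expression in square brackets integrates to zero against $g(w)\,dP_1(w)$. Since $P_1\le2p_sP_1$, the quantity in Lemma \ref{lem:one} is at most
\[
Cm^{1/2}\gamma^2\Big\{E^s\int\|d_\theta\|^2\,d\pi^{m-1}+E^s\int d_\theta(X_1)^2\,d\pi^m\Big\}.
\]
By exchangeability and Lemma \ref{lem:risk}(ii), this is at most $Cm^{1/2}\gamma^2\delta^2$, which tends to zero.
\end{proof}

\section{Proofs of Propositions}

\begin{proof}[Proof of Proposition \ref{prop:easy}]
(i) Put $U_m=m^{1/2}(\tilde\beta-\beta)$ and write $\Pi h_1=\alpha^\T\tilde\eta$. By Le Cam's third lemma and the density condition, the law of $U_m$ converges in total variation to $N(\Sigma_1\alpha,\Sigma_1)$ along the path with score $h_1$. Likewise it converges to $N(0,\Sigma_1)$ under $P_1$.

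Along a path with score $\Pi h_1$, the likelihood ratio of the external sample is $\varphi(U_m)+o_P(1)$, where $\varphi(u)=\exp(\alpha^\T u-\alpha^\T\Sigma_1\alpha/2)$. For each $K$, uniformly in $0\le F\le1$, the mean of $F(U_m)$ along this path is therefore at least
\[
E_1[F(U_m)\min\{\varphi(U_m),K\}]-o(1)=\int F\min(\varphi,K)\,dN(0,\Sigma_1)-o(1).
\]
Let $K\to\infty$, and apply the bound also to $1-F$. This shows that the law of $U_m$ again converges in total variation to $N(\Sigma_1\alpha,\Sigma_1)$.

(ii) Here $\Pi g=E_1(g\mid X)$. For bounded $g$, the laws $(1+tg)P_1$ and $(1+t\Pi g)P_1$ give $X$ the same distribution, so $\cL_m(g)=\cL_m(\Pi g)$. The general case follows from \eqref{eq:cont}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Here $\mu=0$, and $\cH$ is the closed span of the products of $Y$ with the coordinates of $X$. The score for $\tau$ is proportional to $Y^2-\tau$, which is orthogonal to $\cH$. Thus $\eta_{\e,l}=0$ and $B=\var(Y^2)=2\tau^2$.

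Given the design, $\tilde\theta\sim N(0,\tau\Gamma^{-1})$, where $\Gamma=\sum_jb_jb_j^\T$ is a standard Wishart matrix. As for Hotelling's statistic, $|\tilde\theta|^2/\tau$ is a ratio of independent chi-squared variables with $q$ and $m-q+1$ degrees of freedom. Hence $\check\tau=(m-q+1)|\tilde\theta|^2/q$ satisfies
\[
n^{1/2}(\check\tau-\tau)\to N(0,2\tau^2/\lambda),\qquad\lambda=\rho\kappa(1-\kappa).
\]
The estimator $T_n=\{\hE(Y^2)+\lambda\check\tau\}/(1+\lambda)$ has the stated variance. It is regular because the law of $T_n/\tau$ does not depend on $\tau$.

Parts (i) and (ii) of Condition \ref{c:ls} hold with $c_0=1$. The smallest singular value of an $N\times q$ standard normal matrix is below $N^{1/2}-q^{1/2}-t$ with probability at most $\exp(-t^2/2)$ (Davidson and Szarek, 2001). This gives part (iii) when $\kappa<1/4$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:lin}]
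In both cases $\hE_1(r_m\epsilon)=\hE_1(r\epsilon)+o_P(m^{-1/2})$, because $\|r_m-r\|\to0$.

(i) Write $r_m=\alpha^\T b$, $\varrho=\mu-\mu_m$ and $\widehat\Gamma=\hE_1(bb^\T)$. Then $|\alpha|\le\|r\|$ and $E_1(b\varrho)=0$. With probability tending to one,
\[
\int r(\tilde\mu-\mu)\,dP_1-\hE_1(r_m\epsilon)=-E_1\{(r-r_m)\varrho\}+\alpha^\T\widehat\Gamma^{-1}\hE_1(b\varrho)+\alpha^\T(\widehat\Gamma^{-1}-I)\hE_1(b\epsilon).
\]
The first term is $o(m^{-1/2})$ by assumption. The second is $o_P(m^{-1/2})$, since $|\hE_1(b\varrho)|^2$ has mean $E_1(|b|^2\varrho^2)/m$. Given the design, the third has mean zero and variance $o_P(m^{-1})$.

(ii) With $E_1$ integrating over a new record only,
\[
E_1\{r(\tilde\mu-\mu)\}-\hE_1(r_m\epsilon)=E_1\{(r-r_m)(\tilde\mu-\mu)\}-(\hE_1-E_1)\{r_m(\tilde\mu-\mu)\}+\hE_1\{r_m(\tilde\mu-Y)\}.
\]
We use Lemma \ref{lem:risk} with $h=g=0$. The first term is $O_P(m^{-1/4}\delta)=o_P(m^{-1/2})$. For the second, let $u_\theta=r_m\{\Psi'(G_\theta)-\mu\}$, and apply the lemma to $U_\theta=\pm(u_\theta-E_1u_\theta)-\|d_\theta\|^2$. This shows that the term is $O_P(\delta^2)=o_P(m^{-1/2})$.

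For the third term, note that given $\theta'$ and the data, $t$ has density proportional to $e^{-H}$, where $H=\gamma m\hE_1\ell_\theta+|t|^2/2$. Let $\partial$ denote differentiation with respect to $t$ in the direction $\alpha_m$. Integration by parts gives $\int(\partial H)^2d\pi^m=\int\partial^2H\,d\pi^m\le C\gamma m$. Hence, at $\tilde\theta$,
\[
\partial H=\gamma m\hE_1\{r_m(\tilde\mu-Y)T'\}+\alpha_m^\T t=O_P\{(\gamma m)^{1/2}\}.
\]
The bound $d\pi^m/d\pi_m\le\exp(C\gamma m)$ and the normal tail bound give $\alpha_m^\T t=O_P\{(\gamma m)^{1/2}\}$. Wherever $T'\ne1$ we have $|d_{\tilde\theta}|\ge1$. So replacing $T'$ by one changes the sample mean by at most $C\hE_1d_{\tilde\theta}^2=O_P(\delta^2)$. The third term is therefore $O_P\{(\gamma m)^{-1/2}+\delta^2\}=o_P(m^{-1/2})$.
\end{proof}

\section{Details of Examples}

By polarization it suffices to take $p=1$. The proof of Lemma \ref{lem:psi} shows that
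\[
B=\inf_{k,\alpha}\big\{\|\phi_\e-\alpha^\T\eta_{\e,[k]}\|^2+\rho^{-1}\|\alpha^\T\tilde\eta_{[k]}\|^2\big\}.
\]
In Example \ref{ex:dens}, this is the infimum of $\|\phi_\e-u\|^2+\rho^{-1}\|u\|^2$ over mean-zero functions $u$ of $X$. It is attained at $u=\rho(1+\rho)^{-1}E(\phi_\e\mid X)$. In Example \ref{ex:reg}, put $u=\sum_l\alpha_la_l/f_0$. Such functions are dense in $L^2(\nu)$, and the criterion equals
\[
E(\phi_\e^2)-2E\{uE(\phi_\e\epsilon\mid X)\}+E\{u^2(\sigma_0^2+\rho^{-1}\sigma_1^2f_0/f_1)\}.
\]
Pointwise minimization gives \eqref{eq:reg}.

\section*{References}
\small
\begin{list}{}{\setlength{\leftmargin}{1.5em}\setlength{\itemindent}{-1.5em}\setlength{\itemsep}{0pt}}
\item Bally, V. and Caramellino, L. (2016). Asymptotic development for the CLT in total variation distance. \emph{Bernoulli} 22, 2442--2485.
\item Belloni, A., Chernozhukov, V., Chetverikov, D. and Kato, K. (2015). Some new asymptotic theory for least squares series: pointwise and uniform results. \emph{J. Econometrics} 186, 345--366.
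\item Bickel, P. J., Klaassen, C. A. J., Ritov, Y. and Wellner, J. A. (1993). \emph{Efficient and Adaptive Estimation for Semiparametric Models}. Johns Hopkins University Press.
\item Boos, D. D. (1985). A converse to Scheff\'e's theorem. \emph{Ann. Statist.} 13, 423--427.
\item Chatterjee, N., Chen, Y.-H., Maas, P. and Carroll, R. J. (2016). Constrained maximum likelihood estimation for model calibration using summary-level information from external big data sources. \emph{J. Amer. Statist. Assoc.} 111, 107--117.
\item Chen, X. and White, H. (1999). Improved rates and asymptotic normality for nonparametric neural network estimators. \emph{IEEE Trans. Inform. Theory} 45, 682--691.
\item Clarke, B. and Ghosh, J. K. (1995). Posterior convergence given the mean. \emph{Ann. Statist.} 23, 2116--2144.
\item Dai, C.-S. and Shao, J. (2026). Fused multinomial logistic regression utilizing summary-level external machine-learning information. arXiv:2604.03939.
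\item Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. In \emph{Handbook of the Geometry of Banach Spaces}, Vol.\ 1, 317--366. North-Holland.
\item El Karoui, N., Bean, D., Bickel, P. J., Lim, C. and Yu, B. (2013). On robust regression with high-dimensional predictors. \emph{Proc. Natl. Acad. Sci. USA} 110, 14557--14562.
\item Green, P. J. and Silverman, B. W. (1994). \emph{Nonparametric Regression and Generalized Linear Models}. Chapman and Hall.
\item Hu, W., Wang, R., Li, W. and Miao, W. (2022). Semiparametric efficient fusion of individual data and summary statistics. arXiv:2210.00200. Theorem numbers refer to the revised version.
\item Ingster, Y. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Li, X., Miao, W., Lu, F. and Zhou, X.-H. (2023). Improving efficiency of inference in clinical trials with external control data. \emph{Biometrics} 79, 394--403.
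\item Newey, W. K. (1997). Convergence rates and asymptotic normality for series estimators. \emph{J. Econometrics} 79, 147--168.
\item Oliveira, R. I. (2016). The lower tail of random quadratic forms with applications to ordinary least squares. \emph{Probab. Theory Related Fields} 166, 1175--1194.
\item Qin, J. (2000). Combining parametric and empirical likelihoods. \emph{Biometrika} 87, 484--490.
\item Raginsky, M., Rakhlin, A. and Telgarsky, M. (2017). Non-convex learning via stochastic gradient Langevin dynamics: a nonasymptotic analysis. \emph{Proc. Mach. Learn. Res.} 65, 1674--1703.
\item Tropp, J. A. (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 389--434.
\item van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer.
\item Xu, Z., Shojaie, A. and Witten, D. (2026). Efficient borrowing from external data under exchangeability of conditional functionals. arXiv:2612.41554.
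\item Zhang, H., Deng, L., Schiffman, M., Qin, J. and Yu, K. (2020). Generalized integration model for improved statistical inference by leveraging external summary data. \emph{Biometrika} 107, 689--703.
\item Zhang, T. (2006). Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Trans. Inform. Theory} 52, 1307--1321.
\end{list}

\end{document}
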